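# Exact Delay Conditions for Uniform Exponential Stability of Homogeneous Positive Systems of Degree One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable homogeneous positive system of degree one stays exponentially stable under every bounded delay. This paper determines all the delays that such a system tolerates. We consider continuous-time systems with a cooperative instantaneous term and a nonzero order-preserving delayed term, both Lipschitz. The delay is any measurable function that does not reach back beyond a fixed instant. We prove that exponential stability, uniform in the initial time, holds if and only if the known delay-free stability condition holds and some exponential moment of the delay is bounded over unit time windows. We give equally exact criteria for asymptotic stability and for uniform subexponential rates. Under a nondegeneracy assumption, we then determine the logarithmic decay from any initial time up to constants that do not depend on the delay. For a known delay it is given by one scalar equation, and for the worst case under a time-varying delay bound by an explicit shortest-path formula.

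## I. Introduction

Models of concentrations, populations and transmit powers have states that cannot become negative. Such *positive systems* often preserve the order between trajectories [1], which makes them unusually tolerant of time delays.

For nonlinear systems, Mason and Verwoerd [2] showed that constant delays cannot destabilize a homogeneous cooperative system. Feyzmahdavian, Charalambous and Johansson [3] treated systems $\dot x(t)=f(x(t))+g(x(t-\tau(t)))$ of degree one with continuous delays $\tau(t)\le\tau_{\max}$. Their main theorem states that exponential stability for all bounded delays is equivalent to $f(v)+g(v)<0$ for some $v>0$, and it gives a decay rate in terms of $\tau_{\max}$. In [4], they proved asymptotic stability, for more general degrees and dilations, whenever $t-\tau(t)\to\infty$. They also bounded the decay from above under pointwise growth conditions on $\tau$. Extensions of these bounds appear in [5], [6].

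More is known for scalar or linear equations. Exact scalar rates are available when the delay grows regularly [7]–[9], and Győri and Horváth [10] obtained sharp scalar estimates from a generalized characteristic equation. Recent stability tests that admit unbounded delays include [11]–[13]. For Volterra equations, where the delay is *distributed*, exponential decay is tied to an exponential moment of the kernel [14], and solutions inherit subexponential decay from the kernel [15].

For homogeneous positive systems, the necessary and sufficient conditions cited above are conditions on the *vector fields*. The accompanying conditions on the *delay* are only sufficient, and the decay estimates are one-sided. To the best of our knowledge, the delays that preserve exponential stability have not been characterized, and no two-sided estimate valid for irregular delays is available.

For continuous-time systems of degree one with Lipschitz vector fields and $g\not\equiv0$, our contributions are as follows.

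1. We characterize the measurable delays for which the system is uniformly exponentially stable. The accompanying rate replaces $e^{\eta\tau_{\max}}$ by an average of $e^{\eta\tau(s)}$, and it contains [3, Theorem 1].
2. We characterize the delays that give asymptotic stability, and those that give a prescribed uniform subexponential rate. None of these criteria requires $t-\tau(t)\to\infty$.
3. For stable systems satisfying a nondegeneracy assumption, we show that the decay under any delay lies between two powers of the solution of one scalar equation.
4. Under the same assumption, we give explicit upper and lower bounds on the worst-case decay when the constant $\tau_{\max}$ is replaced by a measurable function of time.

The moment and tail criteria are counterparts, for a time-varying point delay, of the kernel conditions in [14], [15].

Section II fixes the notation. Section III studies a known delay, and Section IV a delay of which only an upper bound is known. Examples and conclusions follow in Sections V and VI. The proofs are collected in the Appendix.

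## II. Notation and Preliminaries

Inequalities between vectors, strict or not, hold componentwise. We write $\mathbf 1$ for the vector of ones, $\mathbf 1_S$ for the indicator of a set $S$, $|E|$ for Lebesgue measure, and $a^+=\max\{a,0\}$. For $v>0$, let $\|x\|_\infty^v=\max_i|x_i|/v_i$. The superscript is dropped when $v=\mathbf 1$. The letters $c$ and $C$ denote positive constants that may change from line to line. For $t\in\mathbb R$, define the probability measure
$$\nu_t(E)=\int_{E\cap(-\infty,t]}e^{-(t-s)}\,ds .$$

**Definition 1.** A map $f:\mathbb R^n_+\to\mathbb R^n$ is *cooperative* if $x\le y$ and $x_i=y_i$ imply $f_i(x)\le f_i(y)$. It is *order-preserving* if $x\le y$ implies $f(x)\le f(y)$. It is *homogeneous of degree one* if $f(\lambda x)=\lambda f(x)$ for all $\lambda\ge0$.

Rates slower than exponential are described by the following class.

**Definition 2.** Let $\mu:[0,\infty)\to[1,\infty)$ be continuous, nondecreasing and unbounded, with $\mu(0)=1$. Let $\xi_1,\xi_2,\dots$ be independent random variables with $\mathbb P(\xi_k>\sigma)=1/\mu(\sigma)$. We call $\mu$ *subexponential* if $\mu(\sigma)\,\mathbb P(\xi_1+\xi_2>\sigma)\to2$ as $\sigma\to\infty$.

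Standard examples are $(1+\sigma)^\alpha$ and $e^{\alpha\sigma^\beta}$ with $\alpha>0$ and $0<\beta<1$.

**Proposition 1** [16, Chapter 3]. *Let $\mu$ be subexponential. Then:*

*(a) $\mu(\sigma+1)/\mu(\sigma)\to1$ as $\sigma\to\infty$;*

*(b) $\max\{1,\mu/C\}$ is subexponential for every $C\ge1$;*

*(c) (Kesten's bound) for each $\varepsilon>0$ there is $C$ such that $\mathbb P(\xi_1+\dots+\xi_k>\sigma)\le C(1+\varepsilon)^k/\mu(\sigma)$ for all $k\ge1$ and $\sigma\ge0$.*

## III. Known-Delay Case

Fix $\tau_0\ge0$. A *delay* is a Lebesgue measurable function $\tau:[0,\infty)\to[0,\infty)$ with $t-\tau(t)\ge-\tau_0$. We set $\tau(t)=0$ for $t<0$ and write $h(t)=t-\tau(t)$. For an initial time $t_0\ge0$ and a continuous initial function $\varphi\ge0$, consider
$$
\mathcal G:\quad\begin{cases}\dot x(t)=f(x(t))+g(x(t-\tau(t))),&\text{a.e. }t\ge t_0,\\ x(t)=\varphi(t),&t\in[-\tau_0,t_0].\end{cases}\tag{1}
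$$

**Assumption 1.** The maps $f,g:\mathbb R^n_+\to\mathbb R^n$ are Lipschitz and homogeneous of degree one. Moreover, $f$ is cooperative, $g$ is order-preserving, and $g\not\equiv0$.

This covers the vector fields of [3], apart from the case $g\equiv0$ in which the delay plays no role. It also admits nonsmooth fields.

We fix $L\ge1$ such that $F(x)=f(x)+Lx$ is order-preserving. Any $L\ge1$ that is a Lipschitz constant of $f$ in $\|\cdot\|_\infty$ will do. System (1) has a unique nonnegative solution (Appendix A).

Let $\|\varphi\|^v=\max_s\|\varphi(s)\|^v_\infty$, and define
$$\gamma_\tau(t,t_0)=\sup\{\|x(t)\|_\infty:\ 0\le\varphi\le\mathbf 1\}.$$
We call $\mathcal G$ *asymptotically stable* if $\gamma_\tau(t,t_0)\to0$ as $t\to\infty$ for every $t_0\geq 0$. We call it *uniformly exponentially stable* if there are $C,\eta>0$ such that $\gamma_\tau(t,t_0)\le Ce^{-\eta(t-t_0)}$ for all $t\ge t_0\ge0$. By homogeneity, both properties are global in $\mathbb R^n_+$.

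Our first result identifies exactly what must replace boundedness of the delay.

**Theorem 1.** *Let Assumption 1 hold and let $\tau$ be a delay. Then (a) and (b) are equivalent.*

*(a) There are $v>0$ and $\varepsilon>0$ such that*
$$f(v)+g(v)<0,\tag{2}$$
$$\sup_{t\ge0}\int_t^{t+1}e^{\varepsilon\tau(s)}\,ds<\infty.\tag{3}$$

*(b) System $\mathcal G$ is uniformly exponentially stable.*

*When (a) holds, all sufficiently small $\eta>0$ satisfy*
$$\frac{f_i(v)}{v_i}+\frac{g_i(v)}{v_i}M(\eta)+\eta\le0,\qquad i=1,\dots,n,\tag{4}$$
*where*
$$M(\eta)=\sup_{t>u\ge0}\frac{\int_u^te^{(L-\eta)s}\,e^{\eta\min\{\tau(s),\,s-u\}}\,ds}{\int_u^te^{(L-\eta)s}\,ds}.$$
*For every $\eta>0$ satisfying (4),*
$$\|x(t)\|^v_\infty\le\|\varphi\|^v\,e^{-\eta(t-t_0)},\qquad t\ge t_0\ge0.\tag{5}$$

*Proof:* See Appendix B. ∎

**Remark 1.** If $\tau\le\tau_{\max}$, then $M(\eta)\le e^{\eta\tau_{\max}}$. Hence (5) contains the estimate of [3, Theorem 1], with the same constant.

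**Remark 2.** The freedom allowed by (3) is specific to continuous time. Suppose that $x(k+1)=f(x(k))+g(x(k-d(k)))$ with $f\ge0$. Starting from $\varphi\equiv\mathbf 1$ at time $(k-d(k))^+$ gives $x(k+1)\ge g(\mathbf 1)$. Uniform exponential stability therefore forces $\min\{d(k),k\}$ to be bounded.

When (3) fails, slower rates are governed by the *tail* of the delay,
$$Q(\sigma)=\sup_{t\ge0}\big|\{s\in[t,t+1]:\tau(s)\ge\sigma\}\big|.$$

**Theorem 2.** *Let Assumption 1 hold and let $\tau$ be a delay.*

*(a) System $\mathcal G$ is asymptotically stable if and only if (2) has a solution $v>0$ and*
$$\lim_{t\to\infty}\big|\{s\in[t,t+1]:s-\tau(s)\le u\}\big|=0\quad\text{for every }u\ge0.\tag{6}$$

*(b) Let $\mu$ be subexponential. There is $C$ such that $\gamma_\tau(t,t_0)\le C/\mu(t-t_0)$ for all $t\ge t_0\ge0$ if and only if (2) has a solution $v>0$ and $Q(\sigma)=O(1/\mu(\sigma))$.*

*Proof:* See Appendix C. ∎

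The same $\mu$ occurs on both sides of (b). In particular, the best uniform polynomial exponent is the same for all systems that satisfy Assumption 1 and (2).

We turn to the decay from a fixed initial time. Define the gain of the delayed loop by
$$\rho=\inf\{r>0:\ rf(v)+g(v)<0\text{ for some }v>0\},\tag{7}$$
with $\inf\emptyset=\infty$. The set in (7) is open, and it is closed under increasing $r$ because $g\ge0$. It therefore equals $(\rho,\infty)$, and (2) is solvable exactly when $\rho<1$. Our lower bounds use the following nondegeneracy assumption.

**Assumption 2.**

(a) $0<\rho<1$.

(b) If $0\le z\le z'$ and $f(z)=f(z')\le0$, then $z=z'$.

Part (b) excludes distinct ordered equilibria of $\dot z=f(z)+b$ for constant $b\ge0$. It is akin to the static characteristic of Angeli and Sontag [17], and it is automatic in two common situations.

**Proposition 2.** *Let Assumption 1 hold with $\rho<1$. Then Assumption 2(b) holds if every $f_i$ is convex. It also holds if $f$ is continuously differentiable with irreducible Jacobian on $\mathbb R^n_+\setminus\{0\}$.*

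*Proof:* See Appendix D. ∎

Let $y_\tau(t,t_0)$ be the solution of the scalar equation
$$\dot y(t)=-y(t)+\tfrac12\,y(t-\tau(t)),\qquad y=1\text{ on }(-\infty,t_0].\tag{8}$$

**Theorem 3.** *Under Assumptions 1 and 2, there are $c,C,\kappa,K>0$, depending only on $f$ and $g$, such that*
$$c\,y_\tau(t,t_0)^K\le\gamma_\tau(t,t_0)\le C\,y_\tau(t,t_0)^\kappa$$
*for every delay $\tau$ and all $t\ge t_0\ge0$. The upper bound needs only Assumption 1 and $\rho<1$.*

*Proof:* See Appendix E. ∎

Thus, for a given delay and initial time, exponential decay holds either for all systems satisfying Assumptions 1 and 2 or for none, whatever their dimension. The same is true of decay at some polynomial rate.

## IV. Uncertain-Delay Case

Suppose now that we only know $\tau(t)\le\tau_{\max}(t)$, where the bound $\tau_{\max}(\cdot)$ is itself an arbitrary delay. The worst-case decay is
$$\Gamma(t,t_0)=\sup\{\gamma_\tau(t,t_0):\ \tau\text{ is a delay and }\tau\le\tau_{\max}\}.$$
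Put $h_{\min}(s)=s-\tau_{\max}(s)$ and
$$m(t,u)=\nu_t\{s:h_{\min}(s)\le u\}.$$
This is the discounted fraction of time before $t$ during which the system may read states dated $u$ or earlier. For $0<r<1$ and $\kappa>0$, let
$$\Phi_{r,\kappa}(t,t_0)=\sup\prod_{k=1}^{j}\big(r\,m(t_k,t_{k-1})^\kappa\big).\tag{9}$$
The supremum is over all chains $t_0\le t_1\le\dots\le t_j=t$ with $j\ge1$.

**Theorem 4.** *Let Assumption 1 hold.*

*(a) If $\rho<r<1$, there are $C,\kappa>0$ such that $\Gamma(t,t_0)\le C\,\Phi_{r,\kappa}(t,t_0)$.*

*(b) If Assumption 2 holds and $0<r<\rho$, there is $K>0$ such that $\Gamma(t,t_0)\ge\Phi_{r,K}(t,t_0)$.*

*The constants depend only on $f$, $g$ and $r$. Both estimates hold for every bound $\tau_{\max}(\cdot)$ and all $t\ge t_0\ge0$.*

*Proof:* See Appendix F. ∎

To remove the parameters, take the infimum over the same chains:
$$D(t,t_0)=\inf\sum_{k=1}^j\Big(1+\ln\frac1{m(t_k,t_{k-1})}\Big).\tag{10}$$
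This shortest-path length depends on $\tau_{\max}(\cdot)$ alone. The quantity $-\ln\Phi_{r,\kappa}$ lies between $\min\{\ln\frac1r,\kappa\}D$ and $\max\{\ln\frac1r,\kappa\}D$, which gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, there are $C,\kappa,K>0$, depending only on $f$ and $g$, such that*
$$e^{-KD(t,t_0)}\le\Gamma(t,t_0)\le Ce^{-\kappa D(t,t_0)}.$$
*In particular, $\Gamma(t,0)$ decays exponentially if and only if $\liminf_{t\to\infty}D(t,0)/t>0$.*

For steadily growing bounds, Theorem 4 also yields the exact constant in the exponent, and Assumption 2(b) is not needed.

**Theorem 5.** *Let Assumption 1 hold with $0<\rho<1$. Suppose that $\tau_{\max}$ and $h_{\min}$ are nondecreasing on $[0,\infty)$, that $\tau_{\max}(t)\to\infty$, and that $\tau_{\max}(t_0)>0$. Let $N(t)$ be the least number of iterations of $h_{\min}$ that takes $t$ into $(-\infty,t_0]$. For every $r\in(\rho,1)$ there is $C$, independent of $t$, such that*
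$$\rho^{N(t)}\le\gamma_{\tau_{\max}}(t,t_0)\le\Gamma(t,t_0)\le C\,r^{N(t)},\qquad t\ge t_0.$$

*Proof:* See Appendix G. ∎

**Remark 3.** Theorem 5 is a counterpart for systems of the scalar rates in [7]–[9]. For $\tau_{\max}(t)=\alpha t$ with $0<\alpha<1$, it gives $\Gamma(t,1)=t^{-\xi+o(1)}$, where $\xi=\ln\rho/\ln(1-\alpha)$. This is the exponent of [4, Corollary 2(i)] optimized over $v$, which is therefore exact. By (19) below, the same example shows that Theorem 4(a) fails for $r<\rho$ and Theorem 4(b) fails for $r>\rho$.

**Remark 4.** Let $f(x)=Ax$ and $g(x)=Bx$, with $A$ Metzler, $B\ge0$ and $A+B$ Hurwitz. Then $\rho$ is the spectral radius of $-A^{-1}B$, so Assumption 2 holds unless $A^{-1}B$ is nilpotent.

The upper bounds also extend to matrices and initial functions of arbitrary sign. Let $A^M$ be $A$ with its off-diagonal entries replaced by their moduli. For large $L$ we have $|A+LI|=A^M+LI$ entrywise. By Lemma 1(a) below, the vector of moduli $|x|$ is then dominated by the solution for $A^M$, $|B|$ and $|\varphi|$.

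## V. Illustrative Examples

The first two examples use
$$f(x)=\begin{bmatrix}-3x_1+x_2\\-3x_2+\max\{x_1,x_2\}\end{bmatrix},\qquad g(x)=\begin{bmatrix}\sqrt{(x_1^2+x_2^2)/2}\\ \min\{x_1,x_2\}\end{bmatrix}.$$
Here $f(\mathbf 1)=-2\cdot\mathbf 1$ and $g(\mathbf 1)=\mathbf 1$, so $\rho=1/2$ by (7) and Lemma 2(a) below. The components of $f$ are convex, so Assumptions 1 and 2 hold.

### A. Short Bursts of Large Delay

Let $\delta_k\in(0,1)$ be nonincreasing. Set $\tau(t)=t$ on $[k,k+\delta_k]$ for $k\ge1$, and $\tau(t)=0$ elsewhere. The system rereads $x(0)$ in every period, so $t-\tau(t)\not\to\infty$ and [3], [4] do not apply.

For $\sigma\geq 1$ we have $\delta_{\lceil\sigma\rceil}\le Q(\sigma)\le2\delta_{\lfloor\sigma\rfloor}$. By Theorems 1 and 2, the system

- is asymptotically stable exactly when $\delta_k\to0$;
- has the uniform rate $(1+t-t_0)^{-\alpha}$ exactly when $\delta_k=O(k^{-\alpha})$;
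- is uniformly exponentially stable exactly when $\delta_k$ decays exponentially.

Averaging also helps for bounded delays. Let $\tau=d$ on each $[k,k+e^{-d}]$ and $\tau=0$ elsewhere. The rate formula of [3] gives at most $(\ln2)/d$. With $\varepsilon=1$, however, the supremum in (3) is at most $2$. By Appendix B, (4) then admits a rate independent of $d$.

### B. A Rate Between Polynomial and Exponential

Let $\tau_{\max}(t)=t/2$ on $[k,k+\frac1{2k}]$ for $k\ge1$, and $\tau_{\max}(t)=0$ elsewhere. The pointwise bound $\tau(t)\le t/2$ alone guarantees only polynomial decay.

For $t\ge2$ we have $m(t,t/2)\ge c/t$, so repeated halving gives $D(t,1)=O(\ln^2t)$. Conversely, summing over the bursts gives
$$m(t,u)\le e^{-(t-u)}+Ct^{-1}e^{-(t-2u)^+/2},\qquad1\le u\le t.$$
Since also $m\le1$,
$$1+\ln\frac1{m(t,u)}\ge c\min\{t-u,\ \ln t+(t-2u)^+\}\ge c\,(\ln^2t-\ln^2u).$$
The right side telescopes along any chain. Corollary 1 therefore gives $\Gamma(t,1)=\exp(-\Theta(\ln^2t))$.

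### C. A Degenerate System

Assumption 2(b) cannot be omitted from Theorem 4(b). Let
$$\dot x_1=-x_1+\tfrac12x_2(t-\tau(t)),\qquad\dot x_2=-x_2+\min\{x_1,x_2\}.$$
Then $\rho=1/2$, but $f(1,0)=f(1,1)$. Take $\tau_{\max}(t)=t/2$ on $[2^k-1,2^k]$ for $k\ge1$, and zero elsewhere. Since $m(2^k,2^{k-1})\ge1-e^{-1}$, we have $D(2^k,0)=O(k)$.

Now let $t_0=0$, $\tau\le\tau_{\max}$ and $\varphi\le\mathbf 1$. Then $x\le\mathbf 1$ and $x_2$ is nonincreasing. The interval $[0,t]$ contains a delay-free subinterval of length at least $t/4-1$, on which the state decays exponentially. Thus $x_2(t)\le Ce^{-ct}$. Since $h(t)\ge t/2$, the component $x_1$ decays exponentially as well. Hence $\Gamma(t,0)\le Ce^{-ct}$, and the lower bound fails.

## VI. Conclusions

For continuous-time homogeneous cooperative systems of degree one, we have characterized the delays that preserve uniform exponential stability, uniform subexponential rates and asymptotic stability. Each criterion depends on how long the delay is large, rather than on its peak values. Under Assumption 2, the logarithmic decay is determined up to constants by (8) for a known delay, and by (10) in the worst case under a delay bound. Other degrees of homogeneity are not covered here.

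## Appendix

Assumption 1 holds throughout. Given $v>0$ satisfying (2), write
$$a_i=-\frac{f_i(v)}{v_i},\qquad b_i=\frac{g_i(v)}{v_i},\qquad q=\max_i\frac{L-a_i+b_i}{L}.$$
Then $0\le b_i<a_i\le L$ and $0<q<1$.

### A. Auxiliary Results

The first two lemmas adapt standard comparison and nonlinear Perron–Frobenius arguments [1], [2], [18].

For a nonnegative, locally bounded Borel function $z$, put $Pz=\varphi$ on $[-\tau_0,t_0]$ and
$$(Pz)(t)=e^{-L(t-t_0)}\varphi(t_0)+\int_{t_0}^te^{-L(t-s)}\big[F(z(s))+g(z(h(s)))\big]ds,\quad t>t_0.\tag{11}$$
The nonnegative solutions of (1) are the fixed points of $P$. The operator $P$ preserves nonnegativity and order. Since $h(s)\le s$, it is a contraction on each interval $[-\tau_0,T]$ in the norm $\sup_te^{-\beta t}\|z(t)\|_\infty$, for large $\beta$. Hence there is a unique solution $x$, and $P^kz\to x$ for every such $z$.

**Lemma 1.**

*(a) If $z\ge Pz$, then $z\ge x$. If $z\le Pz$, then $z\le x$.*

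*(b) Let $b\ge0$ be bounded and measurable, and let $z,\tilde z\ge0$ be absolutely continuous on $[u,t]$. If $\dot z\le f(z)+b$ and $\dot{\tilde z}\ge f(\tilde z)+b$ a.e., and $z(u)\le\tilde z(u)$, then $z\le\tilde z$.*

*(c) Let $v>0$ satisfy (2). Let $Y\ge0$ be a locally bounded scalar Borel function with $Y\ge1$ on $(-\infty,t_0]$. Suppose that, for all $i$ and $t>t_0$,*
$$Y(t)\ge e^{-L(t-t_0)}+\int_{t_0}^te^{-L(t-s)}\big[(L-a_i)Y(s)+b_iY(h(s))\big]ds.\tag{12}$$
*Then $\|x(t)\|_\infty^v\le\|\varphi\|^vY(t)$. In particular, $\gamma_\tau(t,t_0)\le CY(t)$ with $C$ depending only on $v$.*

*Proof:* For (a), iterate $P$. For (b), apply the same argument with $b$ in place of the delayed term, and compare both functions with the solution starting at $z(u)$. For (c), apply (a) to $z=\|\varphi\|^vYv$. ∎

**Lemma 2.** *Let $r>0$.*

*(a) If $rf(v)+g(v)<0$ for some $v>0$, then every nonzero $z\ge0$ has an index $i$ with $z_i>0$ and $rf_i(z)+g_i(z)<0$.*

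*(b) If there is no such $v$, then $rf(w)+g(w)=\lambda w$ for some $\lambda\ge0$ and some $w\ge0$ with $\|w\|_\infty=1$.*

*(c) If $0<\rho<\infty$, there is $w\ge0$ with*
$$\rho f(w)+g(w)=0,\qquad\|w\|_\infty=1.\tag{13}$$

*Proof:* (a) Scale $v$ so that $z\le v$ and $z_i=v_i$ for some $i$. Then $f_i(z)\le f_i(v)$ and $g_i(z)\le g_i(v)$.

(b) For $\delta>0$, let $G(z)=rF(z)+g(z)+\delta\mathbf 1$. By Brouwer's theorem, $G/(\mathbf 1^TG)$ has a fixed point $z_\delta>0$ in the unit simplex. Thus
$$rf(z_\delta)+g(z_\delta)+\delta\mathbf 1=\lambda_\delta z_\delta$$
for some real $\lambda_\delta$. The hypothesis forces $\lambda_\delta>0$. Summing the components shows that $\lambda_\delta$ stays bounded as $\delta\to0$. Pass to a convergent subsequence and normalize.

(c) Apply (b) with $r=\rho$. For each $r>\rho$, part (a) gives an index $i$ with $w_i>0$ and
$$\lambda w_i=\rho f_i(w)+g_i(w)<(r-\rho)|f_i(w)|.$$
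There are finitely many indices, so letting $r\downarrow\rho$ gives $\lambda=0$. ∎

The next lemma produces the upper bounds in Theorems 3 and 4.

**Lemma 3.** *Let $\rho<r<1$. There are $\kappa\in(0,\frac12)$ and $C$, depending only on $f,g,r$, with the following property. Let $Z:\mathbb R\to(0,1]$ be Borel with $Z\ge r$ on $(-\infty,t_0]$. Suppose that $e^{\kappa t}Z(t)$ is nondecreasing on $[t_0,\infty)$, and that*
$$\int_{t_0}^t\Big(\frac{rZ(h(s))}{Z(t)}\Big)^{1/(2\kappa)}d\nu_t(s)\le2,\qquad t>t_0.\tag{14}$$
*Then $\gamma_\tau(t,t_0)\le CZ(t)$.*

*Proof:* Choose $v>0$ with $rf(v)+g(v)<0$. Then (2) holds and $b_i<ra_i$. For small $\kappa\in(0,\frac12)$ we therefore have
$$q_\kappa:=\max_i\Big[\frac{L-a_i}{L-\kappa}+\frac{b_i(2L)^{2\kappa}}{rL}\Big]<1.$$
Monotonicity of $e^{\kappa t}Z(t)$ gives
$$e^{-L(t-t_0)}\le\frac{Z(t)}r,\qquad\int_{t_0}^te^{-L(t-s)}Z(s)\,ds\le\frac{Z(t)}{L-\kappa}.$$
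The measure $Le^{-L(t-s)}ds$ on $[t_0,t]$ has mass at most one and is dominated by $L\nu_t$. Hölder's inequality and (14) yield
$$\int_{t_0}^tLe^{-L(t-s)}\,\frac{rZ(h(s))}{Z(t)}\,ds\le(2L)^{2\kappa}.$$
Take $Y=\Lambda Z$ with $\Lambda=1/(r(1-q_\kappa))$. Then $Y\ge1$ on $(-\infty,t_0]$, and the right side of (12) is at most $(1/r+\Lambda q_\kappa)Z(t)=Y(t)$. Lemma 1(c) applies. ∎

The lower bounds rest on the response to an input that is switched on over an arbitrary measurable set.

**Lemma 4.** *Let Assumption 2 hold, let $w$ satisfy (13), and let $0<r<\rho$. There is $K>0$, depending only on $f,g,w,r$, with the following property. Let $u\le t$ and $\lambda>0$, and let $E\supset(-\infty,u]$ be measurable. If $x\ge0$ is absolutely continuous on $[u,t]$, with $x(u)\ge\lambda w$ and $\dot x\ge f(x)+\lambda\mathbf 1_E\,g(w)$ a.e., then*
$$x(t)\ge\lambda\,r\,\nu_t(E)^K\,w .$$

*Proof:* By homogeneity we may take $\lambda=1$.

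*Step 1: the step response.* Let $\dot\zeta=f(\zeta)+g(w)$ with $\zeta(0)=0$. By (13), $\rho w$ is an equilibrium, so $\zeta\le\rho w$. Comparing $\zeta$ with its time shifts shows that it is nondecreasing. Its limit is an equilibrium below $\rho w$, and Assumption 2(b) gives $\zeta(\sigma)\to\rho w$.

*Step 2: small times.* We claim that
$$\zeta(\sigma)\ge c\,\sigma^nw,\qquad0\le\sigma\le1.\tag{15}$$
Let $S_k$ be the set of indices $i$ with $\inf_{0<\sigma\le1}\zeta_i(\sigma)/\sigma^k>0$. These sets increase from $S_0=\emptyset$, so $S_k=S_{k+1}=:S$ for some $k\le n$. On $[0,1]$ we have $\zeta(\sigma)\ge c\sigma^k\mathbf 1_S$ with $c\le1$. Therefore
$$\zeta(\sigma)=\int_0^\sigma e^{-L(\sigma-s)}\big[F(\zeta(s))+g(w)\big]ds\ge\frac{ce^{-L}\sigma^{k+1}}{k+1}\big[F(\mathbf 1_S)+g(w)\big].$$
Since $S_{k+1}=S$, it follows that $F_i(\mathbf 1_S)=g_i(w)=0$ for $i\notin S$. The Picard iterates for $\zeta$, started at zero, then vanish outside $S$ at all times. So does $\zeta$, and by Step 1 so does $w$. Hence $w\le\mathbf 1_S$, which proves (15).

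*Step 3: a subsolution.* For $T>0$ and $s\in[t-T,t]$, let
$$\alpha(s)=\big|[t-T,s]\cap E\big|,\qquad\beta(s)=\big|[t-T,s]\setminus E\big|,\qquad z(s)=e^{-L\beta(s)}\zeta(\alpha(s)).$$
Almost everywhere on $E$ we have $\dot z=f(z)+e^{-L\beta}g(w)\le f(z)+g(w)$. Almost everywhere off $E$ we have $\dot z=-Lz\le f(z)$. Moreover, $z\le x$ at time $\max\{u,t-T\}$, because $z(t-T)=0$ and $z\le w\le x(u)$. By Lemma 1(b),
$$x(t)\ge e^{-L\beta(t)}\zeta(\alpha(t)).\tag{16}$$

*Step 4: the choice of $T$.* Put $p=\nu_t(E)>0$. Fix $r_1\in(r,\rho)$ and $T_1>1$ with $\zeta(T_1-1)\ge r_1w$. For $T=T_1$ we have $\beta(t)\le e^{T_1}(1-p)$. Hence there is $\delta\in(0,1)$, independent of $E$, $u$ and $t$, such that $p\ge1-\delta$ implies $\beta(t)\le1$ and $e^{-L\beta(t)}r_1\ge r$. In that case (16) gives $x(t)\ge rw$.

If $p<1-\delta$, take $T=\ln(2/p)$. From $p\le\alpha(t)+e^{-T}$ we get $\alpha(t)\ge p/2$. By (15) and (16),
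$$x(t)\ge c\,(p/2)^{L+n}w.$$
This is at least $p^Kw$ once $K\ge L+n$ and $(1-\delta)^{K-L-n}\le c\,2^{-L-n}$. ∎

### B. Proof of Theorem 1

*(a)⇒(b):* Suppose that $\eta>0$ satisfies (4), and let $Y(t)=e^{-\eta(t-t_0)^+}$. For $s\ge t_0$,
$$Y(h(s))=Y(s)\,e^{\eta\min\{\tau(s),\,s-t_0\}}.$$
By (4), $L-a_i+b_iM(\eta)\le L-\eta$. The definition of $M$ therefore bounds the right side of (12) by
$$e^{-L(t-t_0)}+(L-\eta)\int_{t_0}^te^{-L(t-s)}Y(s)\,ds=Y(t).$$
Lemma 1(c) gives (5).

It remains to prove (4) for small $\eta$. Let $\eta\le\min\{\varepsilon,\frac12\}$, and let $\pi$ be the probability measure on $[u,t]$ with density proportional to $e^{(L-\eta)s}$. If $t-u\le1$, then $\min\{\tau(s),s-u\}\le1$. If $t-u>1$, the density is at most $Le^{-(t-s)/2}/(1-e^{-1/2})$, and we can sum (3) over unit intervals. In both cases,
$$\int e^{\varepsilon\min\{\tau(s),\,s-u\}}\,d\pi(s)\le C_0,$$
where $C_0$ depends only on $L$, $\varepsilon$ and an upper bound for the supremum in (3). Jensen's inequality gives $M(\eta)\le C_0^{\eta/\varepsilon}$, which tends to one as $\eta\to0$. Since (2) is strict, (4) follows for small $\eta$.

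*(b)⇒(a):* If (2) has no solution $v>0$, Lemma 2(b) gives $w\ge0$ with $\|w\|_\infty=1$ and $f(w)+g(w)\ge0$. For $\varphi\equiv w$, Lemma 1(a) gives $x\ge w$. Thus (2) is necessary even for asymptotic stability.

Next, $g(\mathbf 1)\ne0$ because $g\not\equiv0$. Taking $\varphi\equiv\mathbf 1$ in (11) gives, for $t\ge t_0$,
$$\gamma_\tau(t+1,t_0)\ge e^{-L}\|g(\mathbf 1)\|_\infty\,\big|\{s\in[t,t+1]:h(s)\le t_0\}\big|.\tag{17}$$
Suppose that $\gamma_\tau(t,t_0)\le\psi(t-t_0)$ for all $t\ge t_0\ge0$. Let $\sigma\ge\tau_0+1$ and $t\geq0$, and suppose that $E=\{s\in[t,t+1]:\tau(s)\ge\sigma\}$ is nonempty. Since $\tau(s)\le s+\tau_0$, the time $t_0=t+1+\tau_0-\sigma$ lies in $[0,t]$. Moreover, $h\le t_0$ on $E$. Hence (17) yields
$$Q(\sigma)\le C\,\psi(\sigma-\tau_0),\qquad\sigma\ge\tau_0+1.\tag{18}$$
For $\psi(\sigma)=Ce^{-\eta\sigma}$ and $0<\varepsilon<\eta$, we conclude that
$$\sup_{t\geq0}\int_t^{t+1}e^{\varepsilon\tau(s)}ds\le1+\int_0^\infty\varepsilon e^{\varepsilon\sigma}Q(\sigma)\,d\sigma<\infty.\qquad∎$$

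### C. Proof of Theorem 2

*Necessity.* Condition (2) was obtained in Appendix B. Condition (6) follows from (17) with $t_0=u$. The bound $Q=O(1/\mu)$ follows from (18) and Proposition 1(a).

*Sufficiency in (a).* The function $Y\equiv1$ satisfies (12), so $V(t)=\|x(t)\|_\infty^v$ is bounded. Let $\ell=\limsup_{t\to\infty}V(t)$. Given $\delta>0$, choose $u\ge t_0$ with $V\le\ell+\delta$ on $[u,\infty)$. Splitting into unit intervals and using (6) and dominated convergence, we get
$$\int_{t_0}^te^{-L(t-s)}\mathbf 1_{\{h\le u\}}(s)\,ds\to0.$$
If $h(s)>u$, both $V(s)$ and $V(h(s))$ are at most $\ell+\delta$. Thus (11) gives $\ell\le q(\ell+\delta)$, and so $\ell=0$. By Lemma 1(a), $\gamma_\tau$ is attained at $\varphi\equiv\mathbf 1$, so it tends to zero.

*Sufficiency in (b).* We compare with a defective renewal equation, as is done for convolution equations in [15]. Extend $\mu$ by $1$ to negative arguments, so that $Q\le C/\mu$ on $\mathbb R$. Proposition 1(a) and monotonicity give $\mu(\sigma)\le Ce^{j/2}\mu(\sigma-j)$ for all $\sigma$ and all integers $j\ge1$.

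Let $\chi$ be exponentially distributed with rate $L$, and put $J_t=\chi+\tau(t-\chi)$. Then
$$\mathbb P(J_t>\sigma)\le L\sum_{j\ge1}e^{-L(j-1)}Q(\sigma-j)\le\frac{C_1}{\mu(\sigma)},$$
with $C_1\ge1$ independent of $t$. Let $\xi_1,\xi_2,\dots$ be independent with tail $\min\{1,C_1/\mu\}$. Each of them stochastically dominates every $J_t$. Define
$$R(\sigma)=(1-q)\sum_{k\ge1}q^{k-1}\,\mathbb P(\xi_1+\dots+\xi_k>\sigma).$$
The function $R$ is nonincreasing and equals $1$ for $\sigma\le0$. By Proposition 1(b) and (c), $R\le C/\mu$.

Put $Y(t)=R(t-t_0)$. For $\sigma=t-t_0>0$,
$$
\begin{aligned}
Y(t)&=(1-q)\,\mathbb P(\xi_1>\sigma)+q\,\mathbb E\,R(\sigma-\xi_1)\\
&\ge(1-q)e^{-L\sigma}+q\,\mathbb E\,R(\sigma-J_t)\\
&=e^{-L\sigma}+qL\int_{t_0}^te^{-L(t-s)}Y(h(s))\,ds.
\end{aligned}
$$
Since $Y(s)\le Y(h(s))$, this implies (12). Lemma 1(c) finishes the proof. ∎

### D. Proof of Proposition 2

By Lemma 2(a), no nonzero $z\ge0$ has $f(z)\ge0$. Let $0\le z\le z'$ with $f(z)=f(z')=-b\le0$.

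Convex homogeneous functions are subadditive. In the convex case we thus have $0=f(z')-f(z)\le f(z'-z)$, and so $z'=z$.

In the irreducible case, let $0\le x\le y$ with $x\ne y$. Then $f(y)-f(x)=J(y-x)$, where the averaged Jacobian $J$ is Metzler and irreducible. Hence, if $x$ and $y$ agree in some coordinate, then $f_i(x)<f_i(y)$ for at least one coordinate $i$ in which they agree.

If $b=0$, then $z=z'=0$. Otherwise $z\ne0$, and applying this property to $(0,z)$ shows that $z>0$. Suppose that $\lambda=\max_iz'_i/z_i>1$. Since $b\ne\lambda b$, we have $z'\ne\lambda z$. Applying the property to $(z',\lambda z)$ gives $-b_i<-\lambda b_i$ for some $i$, which is impossible. Thus $z'=z$. ∎

### E. Proof of Theorem 3

Write $y(t)=y_\tau(t,t_0)$. For $t\ge t_0$,
$$y(t)=e^{-(t-t_0)}+\tfrac12\int_{t_0}^ty(h(s))\,d\nu_t(s).$$
In particular, $0<y\le1$ and $e^ty(t)$ is nondecreasing.

*Upper bound.* Fix $r\in(\rho,1)$, take $\kappa$ from Lemma 3, and let $Z=y^\kappa$. By the Cauchy–Schwarz inequality, the integral in (14) is at most
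$$\Big(\int_{t_0}^t\frac{y(h(s))}{y(t)}\,d\nu_t(s)\Big)^{1/2}\le\sqrt2.$$
Lemma 3 applies.

*Lower bound.* Let $w$ satisfy (13), let $r=\rho/2$, and let $K_0$ be the constant of Lemma 4. Take $\varphi\equiv w$. Since $f(w)+g(w)\le0$, we have $x\le w$. Define
$$W(t)=\min_{i:\,w_i>0}\frac{x_i(t)}{w_i}\le1,$$
with $W=1$ on $(-\infty,t_0]$.

Fix $t>t_0$. For $0<\lambda\le1$, apply Lemma 4 with $u=t_0$ and $E=\{s:W(h(s))\ge\lambda\}$. It gives
$$\nu_t\{s:W(h(s))\ge\lambda\}\le\min\Big\{1,\Big(\frac{W(t)}{r\lambda}\Big)^{1/K_0}\Big\}.$$
For $\lambda>1$ the set is empty, so the bound holds for all $\lambda>0$. Integrating against $\theta\lambda^{\theta-1}d\lambda$, with $0<\theta<1/K_0$, yields
$$\int W(h(s))^\theta\,d\nu_t(s)\le\frac{W(t)^\theta}{r^\theta(1-K_0\theta)}.$$
Choose $\theta$ so small that $r^\theta(1-K_0\theta)\ge\frac12$. Then $Y=2W^\theta$ satisfies
$$Y(t)\ge e^{-(t-t_0)}+\tfrac12\int_{t_0}^tY(h(s))\,d\nu_t(s).$$
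Lemma 1(a), applied to (8), gives $Y\ge y$. Hence $\gamma_\tau(t,t_0)\ge W(t)\ge(y(t)/2)^{1/\theta}$. ∎

### F. Proof of Theorem 4

*(a)* Take $\kappa$ from Lemma 3 and let $Z(t)=\Phi_{r,\kappa}(\max\{t,t_0\},t_0)$. Then $0<Z\le r$, and $Z=r$ on $(-\infty,t_0]$.

For $u\le s\le t$ we have $m(t,u)\ge e^{-(t-s)}m(s,u)$. Moving the last point of a chain from $s$ to $t$ therefore shows that $e^{\kappa t}Z(t)$ is nondecreasing on $[t_0,\infty)$. In particular, $Z$ is Borel. Appending a point to a chain gives
$$Z(t)\ge r\,m(t,u)^\kappa Z(u),\qquad t_0\le u\le t.$$

Let $\tau\le\tau_{\max}$ and $s\in[t_0,t]$. Taking $u=\max\{h(s),t_0\}\ge h_{\min}(s)$, we obtain
$$\frac{rZ(h(s))}{Z(t)}\le m\big(t,h_{\min}(s)\big)^{-\kappa}.$$
Now $m(t,\cdot)$ is the distribution function of $h_{\min}$ under $\nu_t$. Therefore
$$\nu_t\{s:m(t,h_{\min}(s))\le p\}\le p,\qquad0\le p\le1.$$
The integral in (14) is thus at most $\int_0^1p^{-1/2}dp=2$. Lemma 3 gives $\gamma_\tau\le CZ$ with $C$ independent of $\tau$.

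*(b)* Take $w$ and $K$ from Lemma 4, and fix a chain $t_0\le\dots\le t_j=t$. Define
$$\tau(s)=\min\{\tau_{\max}(s),\,s-t_{k-1}\},\qquad s\in[t_{k-1},t_k),$$
and $\tau=0$ elsewhere. Let $\varphi\equiv w$.

The set $E_k=\{s:h_{\min}(s)\le t_{k-1}\}$ contains $(-\infty,t_{k-1}]$. On $E_k\cap[t_{k-1},t_k)$ we have $h(s)=t_{k-1}$. By Lemma 4,
$$x(t_{k-1})\ge\lambda w\quad\Longrightarrow\quad x(t_k)\ge\lambda\,r\,m(t_k,t_{k-1})^Kw.$$
Induction gives $\Gamma(t,t_0)\ge\prod_k\big(r\,m(t_k,t_{k-1})^K\big)$. Take the supremum over chains. ∎

### G. Proof of Theorem 5

On $[t_0,\infty)$, let $H=\max\{h_{\min},t_0\}$. This map is nondecreasing and $1$-Lipschitz, and $N(t)=\min\{k\ge0:H^k(t)=t_0\}$. The function $N$ is nondecreasing. It is finite because $\tau_{\max}(t_0)>0$, and $N(t)=o(t)$ because $\tau_{\max}(t)\to\infty$.

*Upper bound.* We show that, for all $r\in(0,1)$ and $\kappa>0$,
$$r^{N(t)}\le\Phi_{r,\kappa}(t,t_0)\le C\,r^{N(t)},\qquad t>t_0.\tag{19}$$
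The first inequality follows by using the iterates of $H$ as a chain, since $m(s,H(s))=1$.

For the second, let $t_0\le u\le t$. If $s\le t$ and $h_{\min}(s)\le u$, then $t-s\ge H(t)-u$. Hence $m(t,u)\le e^{-(H(t)-u)^+}$. Given a chain with $j$ steps, put
$$\Delta=\sum_{k=1}^j\big(H(t_k)-t_{k-1}\big)^+.$$
Its product in (9) is at most $r^je^{-\kappa\Delta}$. Since $H$ is nondecreasing and $1$-Lipschitz, induction along the chain gives $H^j(t)\le t_0+\Delta$. Using $N(t)=o(t)$, we get
$$N(t)\le j+N(t_0+\Delta)\le j+\frac{\kappa\Delta}{\ln(1/r)}+C.$$
This proves (19), and Theorem 4(a) gives the upper bound.

*Lower bound.* Let $\tau=\tau_{\max}$ and $\varphi\equiv w$, with $w$ as in (13). Let $I_k$ be the interval $[-\tau_0,t_0]\cup\{s\ge t_0:N(s)\le k\}$. We claim that $x\ge\rho^kw$ on $I_k$. This is clear for $k=0$. If it holds for $k$, then
$$\dot x\ge f(x)+\rho^kg(w)\quad\text{a.e. on }I_{k+1}\cap[t_0,\infty).$$
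By (13), $\rho^{k+1}w$ is an equilibrium of the corresponding equation, and it lies below $x(t_0)$. Lemma 1(b) gives the claim for $k+1$. Taking $k=N(t)$ completes the proof. ∎
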